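# Conditional predictive inference after selection among arbitrarily many Gaussian regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction intervals, conditional on the training sample, for a linear predictor found by searching a fixed set of coefficient vectors. The data are jointly Gaussian with unknown covariance. We show that a variant of generalized cross-validation is an upper confidence bound for the conditional prediction error. Its degrees of freedom are obtained by solving the least-squares problem over the search space once more, with a perturbed response. The bound fails with probability at most $C_1e^{-C_2n}$, where the constants depend only on a tuning parameter. The number of candidate models does not enter, and no convexity, stability or sample splitting is needed.

The bound is conservative and can be infinite. For the least-squares fit, we show that it is nearly exact over convex sets, under a nondegeneracy condition. We also bound its excess over unions of $e^{O(n)}$ linear models whose dimension is at most a fixed fraction of $n$. In the latter regime, no uniformly consistent estimator of the prediction error exists. The main tool is a localized form of Gordon's inequality.

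## 1. Introduction

### 1.1. Motivation and summary

Suppose that one sample of size $n$ is used both to choose a regression model and to fit it, and that the fit then serves for many predictions. For Gaussian data, Leeb (2008b, 2009) showed that generalized cross-validation (GCV) yields a prediction interval that is approximately valid and short, conditional on the sample. The exceptional event has probability at most
$$
C_1\,\#\mathcal M\,\exp[-C_2(n-|\mathcal M|)], \tag{1}
$$
where $\#\mathcal M$ counts the candidate models and $|\mathcal M|$ is the size of the largest.

Many searches lie outside the range of (1). Choosing the best subset among a number of variables proportional to $n$ already makes $\log\#\mathcal M$ of order $n$. In the example that motivates Leeb's work, Stenbakken and Souders (1987) choose 64 of 8,192 variables from 88 observations. There $\log\binom{8192}{64}\approx371$, while $n-|\mathcal M|=24$.

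We show that validity requires no restriction on the candidate collection. Perturb the response slightly, repeat the least-squares search, and let $\mathrm{df}/n$ be the fraction of the perturbation's sum of squares that the new fit absorbs. Up to the tolerances in Theorem 3.1, the conditional mean-squared prediction error $\rho^2$ then satisfies
$$
\rho^2\ \lesssim\ \frac{\mathrm{RSS}/n}{(1-\mathrm{df}/n)^2}. \tag{2}
$$
This holds for every search space and every Gaussian distribution, except on an event of probability $C_1e^{-C_2n}$.

We also examine how conservative (2) is.

- For $e^{o(n)}$ linear models of equal size, the right-hand side reduces to ordinary GCV (Remark 3.1).
- For a convex search space, (2) is nearly an equality, provided that $\rho$ is at most a fixed multiple of both the noise level and the training error (Theorem 3.2(ii)).
- For $e^{O(n)}$ linear models of dimension at most a fixed fraction of $n$, the bound exceeds the largest error among near-minimizers by at most about the factor by which the training error falls short of it (Theorem 3.2(iii)).
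- Some loss is unavoidable once $\log\#\mathcal M$ is of order $n$ (Theorem 4.2).

So a restriction such as the one in (1) is needed for intervals that are both valid and short, but not for validity alone.

### 1.2. Relation to earlier work

Measuring the cost of a search by perturbing the response goes back to Breiman (1992) and Ye (1998), who also proposed inserting the resulting degrees of freedom into GCV. See also Tibshirani (2015) and Tian Harris (2016). That theory concerns expected error at a fixed design. Wainwright (2025) obtains fixed-design upper bounds from a perturbed refit, for nonexpansive procedures.

For Gaussian random design, GCV-type formulas are known for the Lasso (Bayati, Erdogdu and Montanari, 2013; Celentano, Montanari and Wei, 2023) and for broad classes of convex penalties (Bellec, 2023). Theorem 3.2(ii) is of this kind and uses standard tools. The new content of (2) is that one direction survives without convexity.

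Several methods do apply to nonconvex searches. Bounds from Gordon's (1988) inequality, such as those of Zhou et al. (2021), involve a Gaussian width under the unknown covariance. Local Rademacher bounds (Bartlett, Bousquet and Mendelson, 2005) are observable but lose constant factors. Leave-one-out intervals are conditionally valid under stability assumptions (Steinberger and Leeb, 2023; Amann, Leeb and Steinberger, 2025). Liang, Zhu and Barber (2024) treat selection among pretrained predictors. Sample splitting is always available, but it certifies a different predictor from the one selected on the full sample.

### 1.3. Outline

Section 2 gives the setting and the basic inequality. Section 3 treats evaluation and selection, and Section 4 treats prediction intervals. Section 5 collects remarks. The longer proofs are in the appendices.

## 2. Assumptions and quantities of interest

Let $y\in\mathbb R$ and $x\in\mathbb R^p$ be jointly Gaussian with mean zero and arbitrary covariance matrix $\Sigma$. The number $p$ is finite but unrestricted. Unknown means are covered in Remark 5.1. The training sample $(Y,X)$ consists of $n\ge2$ independent copies of $(y,x)$, and $(y^{(f)},x^{(f)})$ is a further independent copy. Put
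$$
\rho^2(\beta)=E(y-x'\beta)^2,\qquad R(\beta)=\|Y-X\beta\|/\sqrt n,\qquad \sigma=\min_{\beta\in\mathbb R^p}\rho(\beta).
$$
If $\tilde\beta$ is computed from the sample, its prediction error has conditional law $N(0,\rho^2(\tilde\beta))$.

A *search space* is any nonempty, nonrandom set $K\subseteq\mathbb R^p$. Examples are the union of all candidate models of a given size, or a sublevel set of a penalty. Fix a vector $\omega\in\mathbb R^n$ with $\|\omega\|^2=n$, and for $\tau\ge0$ define
$$
R_\tau=\inf_{\beta\in K}\frac{\|Y+\tau\omega-X\beta\|}{\sqrt n},\qquad \phi_\tau(\rho)=\sqrt{\rho^2+\tau^2}-\rho .
$$
Thus $R_0$ is the smallest root mean-squared training error over $K$. The function $\phi_\tau$ is nonincreasing, and $\phi_\tau(\rho)\le\tau^2/(2\rho)$.

Our results rest on a property of Gaussian matrices. Let $G$ have $n$ rows and independent $N(0,1)$ entries. For a set $T$ of vectors, write
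$$
D_T(z)=\inf_{u\in T}\|Gu+z\|/\sqrt n,\qquad m_T(\tau)=E\,D_T(\tau\omega).
$$

**Proposition 2.1.** *There is a universal constant $C$ such that, for every finite set $T$ of vectors of norm $\rho$ and every $\tau\ge0$,*
$$
m_T(\tau)\le m_T(0)+\phi_\tau(\rho)+C\rho\,(\log n/n)^{1/8}.
$$

Up to the error term, this says that $\sqrt{\rho^2+\tau^2}-m_T(\tau)\ge\rho-m_T(0)$. Among predictors of equal accuracy, adding noise to the response cannot narrow the gap between test error and minimal training error.

The proof bounds from below the Gaussian width of the set of near-minimizers. Put $r_0=m_T(0)$ and take $\rho=1$. Up to small errors, the set $\{u\in T:\|Gu\|\le r\sqrt n\}$ has width at least $\sqrt n\,[(1-r_0)^2-(1-r)^2]^{1/2}$ for $r_0\le r\le1$. At $r=1$ this recovers the leading term of Gordon's inequality.

The next result removes every restriction on the norms.

**Proposition 2.2.** *For each $\epsilon\in(0,1)$ there are $C_1,C_2>0$, depending only on $\epsilon$, with the following property. Fix $\Sigma$, $K$ and $0<\tau\le s$. Except on an event of probability at most $C_1e^{-C_2n}$, every $\beta\in K$ with $R(\beta)<2s$ satisfies*
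$$
R_\tau\le R(\beta)+\phi_\tau(\rho(\beta))+\epsilon s. \tag{3}
$$

## 3. Evaluating and selecting predictors

Fix a tuning parameter $\delta\in(0,1/4]$. For $\beta\in K$, let $s$ be the smallest element of $\{2^j:|j|\le n\}$ with $s\ge R(\beta)$. Put $\tau=\delta s$ and
$$
\bar\rho(\beta)=\frac{\tau^2}{2\,\big(R_\tau-R(\beta)-\delta^3s\big)_+}. \tag{4}
$$
Set $\bar\rho(\beta)=\infty$ if the denominator vanishes or no such $s$ exists.

To relate (4) to GCV, let $\mathrm{df}=n-n(R_\tau^2-R_0^2)/\tau^2$. Suppose that $R(\beta)=R_0<R_\tau$ and drop the safety margin $\delta^3s$. Then (4) equals $\frac12(R_0+R_\tau)/(1-\mathrm{df}/n)$, which explains (2).

**Theorem 3.1.** *There are $C_1,C_2>0$, depending only on $\delta$, such that for all $n$, $p$, $\Sigma$ and $K$,*
$$
P\big(\rho(\beta)\le\bar\rho(\beta)\ \text{ for all }\beta\in K\big)\ \ge\ 1-C_1e^{-C_2n}.
$$

*Proof.* Apply Proposition 2.2 with $\epsilon=\delta^3$ to each of the $2n+1$ values of $s$, and use $\phi_\tau(\rho)\le\tau^2/(2\rho)$. The factor $2n+1$ is absorbed into the constants. ∎

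We now bound $\bar\rho$ from above. Let $\hat\beta$ be a minimizer of $R$ over $K$, assumed to exist, and write $\bar\rho=\bar\rho(\hat\beta)$. The largest error among near-minimizers is
$$
\rho^*=\sup\{\rho(\beta):\beta\in K,\ R(\beta)\le(1+4\delta)R_0\}.
$$

**Theorem 3.2.** *Fix $A>1$. Each statement below holds whenever $2^{-n}\le R_0\le2^n$, except on an event of the indicated probability. The positive constants $C_1,C_2$ depend only on $\delta$ and $A$, and $c_A,C_A,\delta_A$ depend only on $A$.*

*(i) If $K$ is a union of $\#\mathcal M$ convex sets, then*
$$R_0/\bar\rho\ \ge\ R_0/\rho^*-12\delta,$$
*except with probability at most $C_1\#\mathcal M\,e^{-C_2n}$.*

*(ii) If $K$ is convex and $\delta\le\delta_A$, then*
$$\rho(\hat\beta)\le A\min\{\sigma,R_0\}\quad\text{implies}\quad\bar\rho\le(1+C_A\sqrt\delta)\,\rho(\hat\beta),$$
*except with probability at most $C_1e^{-C_2n}$.*

*(iii) If $K$ is a union of at most $e^{An}$ linear subspaces of dimension at most $(1-1/A)n$, then*
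$$R_0/\bar\rho\ \ge\ (R_0/\rho^*)^2-22\delta\qquad\text{and}\qquad R_0/\rho^*\ge c_A,$$
*except with probability at most $C_1e^{-C_2n}$.*

Part (iii) covers best subset selection with $p=O(n)$ and arbitrarily correlated regressors. For small $\delta$ it gives $\bar\rho\le(1+O(\delta))\,\rho^{*2}/R_0$, so the bound is finite there.

**Remark 3.1.** Suppose that $K$ consists of $\#\mathcal M$ linear models whose design matrices have rank $k$. By rotation invariance, $\omega$ may be treated as uniform on its sphere and independent of the data. Let $r_m$ and $Q_m$ be the residual vector and residual projection of model $m$. Except with probability $C_1\#\mathcal M e^{-C_2n}$, every $m$ satisfies
$$|\omega'r_m|\le\delta^3\sqrt n\,\|r_m\|,\qquad\big|\|Q_m\omega\|^2-(n-k)\big|\le\delta^3n.$$
For $R_0$ in the range of Theorem 3.2, this gives $R_\tau^2=R_0^2+\tau^2(1-k/n)+O(\delta^4s^2)$. Hence $R_0/\bar\rho=1-k/n+O(\delta)$, which is ordinary GCV.

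The bound can also serve as a selection criterion. Let $K_1,\dots,K_N$ be search spaces, with fits $\hat\beta_j$ and bounds $\bar\rho_j$, and let $\hat\jmath$ minimize $\bar\rho_j$.

**Corollary 3.3.** *Let $\delta\le\delta_A$. Except with probability at most $C_1Ne^{-C_2n}$,*
$$\rho(\hat\beta_{\hat\jmath})\le(1+C_A\sqrt\delta)\,\rho(\hat\beta_j)$$
*for every $j$ such that $K_j$ is convex, $2^{-n}\le R(\hat\beta_j)\le2^n$, and $\rho(\hat\beta_j)\le A\min\{\sigma,R(\hat\beta_j)\}$.*

This follows from $\rho(\hat\beta_{\hat\jmath})\le\bar\rho_{\hat\jmath}\le\bar\rho_j$ and Theorem 3.2(ii). It gives an oracle inequality of the type in Leeb (2008a, 2009) for constrained shrinkage estimators. The other search spaces in the list may be arbitrary.

## 4. Predictive inference after selection

Let $\hat\jmath\in\{1,\dots,N\}$ and $\tilde\beta\in K_{\hat\jmath}$ now be chosen from the sample in any way. Compute $\bar\rho(\tilde\beta)$ relative to $K_{\hat\jmath}$. With $q_{\alpha/2}$ the upper $\alpha/2$ standard normal quantile, set
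$$
\mathcal I=x^{(f)\prime}\tilde\beta\ \pm\ q_{\alpha/2}\,\bar\rho(\tilde\beta).
$$
Theorem 3.1 and a union bound give the following.

**Corollary 4.1.** *Except on an event of probability at most $C_1Ne^{-C_2n}$,*
$$P\big(y^{(f)}\in\mathcal I\mid Y,X\big)\ge1-\alpha\qquad\text{for every }\alpha\in(0,1).$$

For a collection $\mathcal M$ of linear models with fewer than $n$ parameters, group the models by size. Then $N\le n$, however large $\#\mathcal M$ is. The criteria GCV, $S_p$, AIC, AICc, FPE and BIC all select a least-squares minimizer within one group. So Theorem 3.2, under its conditions, also controls the length of the resulting interval.

In general the inequality in Corollary 4.1 cannot be turned into an approximate equality.

**Theorem 4.2.** *For every $A>0$ there are $b>1$ and collections $\mathcal M_n$ of at most $e^{An}$ one-variable models with the following property. Let $\hat\beta$ be the least-squares fit with the smallest residual sum of squares. Every sequence of statistics $U_n$, randomized or not, satisfies*
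$$
\liminf_{n\to\infty}\ \sup_\Sigma\ P\big(U_n/\rho(\hat\beta)\notin[1/b,b]\big)>0 .
$$

In particular, no interval centered at the selected predictor has conditional coverage converging to $1-\alpha$ uniformly in $\Sigma$. This includes intervals calibrated by cross-validation or the bootstrap.

## 5. Remarks

**Remark 5.1 (unknown means).** If an intercept is fitted, apply the results to the centered data, expressed in an orthonormal basis of the orthogonal complement of the constant vector. This is a mean-zero Gaussian sample of size $n-1$. If $\tilde\beta$ depends only on the centered data, its conditional bias is $\rho(\tilde\beta)$ times an $N(0,1/n)$ variable. Coverage therefore drops by at most $\epsilon$, except with probability $2e^{-n\epsilon^2/2}$.

**Remark 5.2 (computation).** The vector $\tilde\beta$ may come from a greedy search. The value $R_\tau$ may be replaced by any certified lower bound, since this only increases (4). The result is informative only if both optimality gaps are small compared with $\tau^2/\rho$.

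**Remark 5.3 (limitations).** Gaussianity is used throughout. The constants are far worse than those in (1), and we make no numerical claim at sample sizes such as 88. Parts (i) and (iii) of Theorem 3.2 involve $\rho^*$, which can exceed $\rho(\hat\beta)$ when predictors of different accuracy nearly tie in the sample.

## Appendix A. Proofs for Section 2

Write $(Y,X)=G\Sigma^{1/2}$ and $u(\beta)=\Sigma^{1/2}(1,-\beta')'$. Then $\rho(\beta)=\|u(\beta)\|$ and $Y-X\beta=Gu(\beta)$. With $T=u(K)$, we have $R_\tau=D_T(\tau\omega)$. In every proof we may take $n$ large, by adjusting the constants.

Let $g,h$ be independent standard Gaussian vectors. We use two forms of the Gaussian min–max theorem (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2015). For compact $T$ and continuous $b:T\to\mathbb R^n$,
$$
P\Big(\min_T\|Gu+b(u)\|\le t\Big)\le2P\Big(\min_T\big\{\big\|\|u\|h+b(u)\big\|-g'u\big\}\le t\Big). \tag{A.1}
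$$
For compact convex $T$,
$$
P\Big(\min_T\|Gu\|\ge t\Big)\le2P\Big(\min_T(\|u\|\|h\|-g'u)_+\ge t\Big). \tag{A.2}
$$

We also use Gaussian concentration. An $L$-Lipschitz function of a standard Gaussian vector deviates by $t$ from its mean or median, in a given direction, with probability at most $e^{-t^2/2L^2}$.

Finally, let $\tau\le1$, put $f_G(e)=D_T(\tau\sqrt n\,e)$ for unit vectors $e$, and let $\bar f_G$ be the average of $f_G$ over the sphere. The function $f_G$ is 1-Lipschitz for every $T$. The law of $G$ is invariant under left rotations, so concentration on the sphere gives, for each fixed $e$,
$$
P(|f_G(e)-\bar f_G|>\eta)\le2e^{-c_0n\eta^2}, \tag{A.3}
$$
with $c_0$ universal.

### A.1. Proof of Proposition 2.1

By scaling, take $\rho=1$. Put
$$\eta=4\sqrt{\log n/n},\qquad\zeta=\eta^{1/4},\qquad c=\sqrt{1-\zeta^2}.$$
Let $g$ be independent of $G$. Call a pair $(d,w)$ with $w\ge0$ *attainable* if, with probability at least $1/4$, some $u\in T$ satisfies
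$$
\|Gu\|\le(1-d)\sqrt n\qquad\text{and}\qquad g'u\ge w\sqrt n. \tag{A.4}
$$
The attainable set is closed, and decreasing either coordinate preserves attainability. Let $1-d_0$ be the median of $D_T(0)$. Then $0\le d_0\le1$, and $(d_0,0)$ is attainable by the symmetry of $g$.

**Lemma A.1.** *If $(d,w)$ is attainable and $d\ge0$, there are $d_1\in[d-2\zeta,1]$ and $v\ge0$ such that*
$$cd_1+\zeta v\ge d-2\eta$$
*and $\big(d_1-\eta,\ (\sqrt{w^2+v^2}-\eta)_+\big)$ is attainable.*

*Proof.* Write $G=\sqrt c\,G_0+\sqrt{1-c}\,G_1$ with independent standard Gaussian matrices, and set
$$T_0=\{u\in T:\ \|G_0u\|\le(1-d+2\zeta)\sqrt n,\ \ g'u\ge w\sqrt n\}.$$
Choose a vector $u$ satisfying (A.4), if one exists, as a function of $(G,g)$. We can write $G_0=\sqrt c\,G+\sqrt{1-c}\,G_2$ with $G_2$ standard Gaussian and independent of $(G,g)$. Since $\sqrt{1-c}\le\zeta$, the chosen $u$ lies in $T_0$ unless $\|G_2u\|>2\sqrt n$. Hence $\min_{T_0}\|Gu\|\le(1-d)\sqrt n$ with probability at least $1/5$.

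Apply (A.1) to $G_1$, conditionally on $(G_0,g)$. With probability at least $1/10$, some $u\in T_0$ satisfies
$$
\big\|\sqrt c\,G_0u+\sqrt{1-c}\,h\big\|-\sqrt{1-c}\,g_1'u\le(1-d)\sqrt n, \tag{A.5}
$$
where $h,g_1$ are new standard Gaussian vectors.

Split $G_0$ into its row $g_2'=h'G_0/\|h\|$ along $h$ and the matrix $\tilde G$ of its $n-1$ rows in an orthonormal basis of $h^\perp$. By Cauchy–Schwarz with the unit vector $(\sqrt c,\sqrt{1-c})$, the norm in (A.5) is at least
$$c\|\tilde Gu\|+(1-c)\|h\|+\sqrt{c(1-c)}\,g_2'u.$$
Define $g_3$ by $\zeta g_3=\sqrt{1-c}\,(g_1-\sqrt c\,g_2)$. It is standard Gaussian because $(1-c)(1+c)=\zeta^2$. Moreover $\tilde G$, $g$ and $g_3$ are independent.

Put $d(u)=1-\|\tilde Gu\|/\sqrt n$ and discard the event $\|h\|<(1-\eta)\sqrt n$. With probability at least $1/11$, some $u\in T$ satisfies
$$
d(u)\in[d-2\zeta,1],\qquad g'u\ge w\sqrt n,\qquad c\,d(u)+\zeta g_3'u/\sqrt n\ge d-\eta .
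$$
Cover $[d-2\zeta,1]$ by at most $2n$ intervals of length $1/n$. For one of them, say $[d_1,d_1+1/n]$, these relations hold with $d(u)$ in that interval with probability at least $1/(22n)$.

Set $v=(d-cd_1-2\eta)_+/\zeta$ and $w_1=\sqrt{w^2+v^2}$. Let $\tilde g=(wg+vg_3)/w_1$, or $\tilde g=g$ if $w_1=0$. This vector is standard Gaussian and independent of $\tilde G$, and the vector $u$ above has $\tilde g'u\ge w_1\sqrt n$. Appending an independent row to $\tilde G$ increases $\|\tilde Gu\|$ by at most 1 with conditional probability at least $1/2$.

It follows that the 1-Lipschitz function
$$(G,g)\mapsto\min_T\max\big\{\|Gu\|-(1-d_1)\sqrt n,\ \ w_1\sqrt n-g'u\big\}$$
is at most 1 with probability at least $1/(44n)$. Its median is therefore at most $1+\sqrt{2\log(44n)}\le\eta\sqrt n$. This proves the claim when $w_1\ge\eta$. It also gives $d_1-\eta\le d_0$, which proves the claim when $w_1<\eta$. ∎

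Lemma A.1 moves an attainable pair without materially reducing its Euclidean norm. We next use a maximum principle to follow a whole circle. The argument is in the spirit of the Hamilton–Jacobi bounds for spin glasses of Mourrat (2021).

**Lemma A.2.** *If $d_*,w_*\ge0$ and $d_*^2+w_*^2=d_0^2$, then $\big((d_*-22\zeta)_+,(w_*-22\zeta)_+\big)$ is attainable.*

*Proof.* Put $d_\circ=(d_*-22\zeta)_+$. If $(d_\circ,1)$ is attainable, we are done. Otherwise the attainable pairs with $d\ge d_\circ$ form a compact subset of $[0,1]^2$ containing $(d_0,0)$. Let $(d,w)$ maximize
$$\Lambda(d,w)=d^2+w^2-\zeta d$$
over this set.

Suppose that $d>d_\circ+21\zeta$. The pair given by Lemma A.1 then belongs to the same set, and its $\Lambda$-value is at least $w^2+d_1^2+v^2-\zeta d_1-5\eta$. Put $a=cd_1+\zeta v$ and $a_\perp=\zeta d_1-cv$. Then $d_1=ca+\zeta a_\perp$, so
$$
d_1^2+v^2-\zeta d_1=a^2-\zeta ca+a_\perp^2-\zeta^2a_\perp\ \ge\ a^2-\zeta ca-\eta/4 .
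$$
Since $a\ge d-2\eta\ge\zeta$, we have $a^2-\zeta ca\ge d^2-\zeta cd-4\eta$. Using $1-c\ge\zeta^2/2$, the new pair exceeds $\Lambda(d,w)$ by at least
$$\zeta(1-c)d-10\eta\ \ge\ \tfrac{21}2\zeta^4-10\eta>0.$$
This is a contradiction, so $d\le d_\circ+21\zeta$.

Comparison with $(d_0,0)$ gives $d^2+w^2\ge d_0^2-\zeta d_0$, and hence $\|(d,w)\|\ge d_0-\zeta$. If $d_\circ=0$, then $w\ge d_0-22\zeta\ge w_*-22\zeta$. If $d_\circ>0$, then $d+\zeta\le d_*$, while
$$\|(d+\zeta,w+\zeta)\|\ge\|(d,w)\|+\zeta\ge d_0.$$
So $w+\zeta\ge w_*$ in this case. ∎

To finish the proof, take $(d_*,w_*)=d_0(1,\tau)/\sqrt{1+\tau^2}$, and let $(d,w)$ be the pair from Lemma A.2. Write $W(S)=E_g\max_Sg'u$ for the Gaussian width, and let $T_G=\{u\in T:\|Gu\|\le(1-d)\sqrt n\}$. By attainability and concentration in $g$, with probability at least $1/5$ the set $T_G$ is nonempty and $W(T_G)\ge w\sqrt n-3$.

A singleton has width zero, and adding one unit vector increases the width by less than 1. So $T_G$ then has a subset whose width is within 3 of $w\sqrt n$. Concentration of the maximum over that subset shows that, with overall probability at least $1/10$, some $u\in T_G$ has $|g'u-w\sqrt n|\le6$.

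Now replace the last row of $G$ by $-g'$. By rotation invariance, take $\omega=(0,\dots,0,\sqrt n)'$. With probability at least $1/10$,
$$
D_T(\tau\omega)\le\|(1-d,\ \tau-w)\|+\frac6{\sqrt n}\le\sqrt{1+\tau^2}-d_0+44\zeta+\frac6{\sqrt n}.
$$
Both $D_T(\tau\omega)$ and $D_T(0)$ are $n^{-1/2}$-Lipschitz in $G$. So the same bound holds for $m_T(\tau)$, and $1-d_0$ may be replaced by $m_T(0)$, each at a cost $O(n^{-1/2})$. ∎

### A.2. Proof of Proposition 2.2

Gaussian concentration is of no use for vectors of very large norm. For these we use the following lemma, whose proof is based on the martingale representation of Rota (1962).

**Lemma A.3.** *Let $(\Gamma_t)$ be the stationary Ornstein–Uhlenbeck process with standard Gaussian marginals and semigroup $P_t$. Let $E$ be measurable and $\pi>0$. Suppose that for each $\gamma\in E$ there is a rational $t>0$ with $P_t1_E(\gamma)\le\pi$. Then $P(\Gamma_0\in E)\le4\pi$.*

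*Proof.* By reversibility,
$$M_t:=P_t1_E(\Gamma_t)=P(\Gamma_0\in E\mid\Gamma_r,\ r\ge t).$$
Within a finite set of times, decompose according to the largest $t$ with $M_t\le2\pi$. Letting the set increase to the positive rationals gives
$$P(\Gamma_0\in E,\ M_t\le2\pi\text{ for some rational }t>0)\le2\pi.$$
On the other hand, the conditional mean of $M_{t/2}$ given $\Gamma_0$ is $P_t1_E(\Gamma_0)$. By Markov's inequality, given any value of $\Gamma_0$ in $E$, some $M_t$ is at most $2\pi$ with probability at least $1/2$. ∎

For the proposition, scale so that $s=1$, and put $z=\tau\omega$ and $\eta=\epsilon/7$. It suffices to treat finite $T$. Indeed, a violation of (3) persists on a countable dense subset of $T$, and then on all sufficiently large initial segments of that subset. Fatou's lemma transfers the probability bound.

Below, "likely" means except with probability $C_1e^{-C_2n}$, for constants depending only on $\epsilon$.

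*Small norms.* If $\|u\|\le\epsilon$, then (3) follows from the triangle inequality and $\tau\le\phi_\tau(\|u\|)+\|u\|$.

*Large norms.* Choose $\kappa=\kappa(\eta)>0$ with $\sqrt\kappa\le\eta/6$ and $\kappa\log(3/\eta)\le c_0\eta^2/2$. Put $L=2/\sqrt\kappa$ and $S=\{u\in T:\|u\|\ge L\}$. Let $G_2$ consist of the last $k=\lceil\kappa n\rceil$ rows of $G$, and $G_1$ of the others.

Fix $r\in(0,3]$ and condition on $G_1$. Let $S_r=\{u\in S:\|G_1u\|\le r\sqrt n\}$. Let $E$ be the set of values of $G_2$ for which both of the following hold:

- (a) some $u\in S_r$ has $\|G_2u\|\le\eta\sqrt n$;
- (b) no $u\in S_r$ has $\big|\|G_2u\|/\sqrt n-\tau\big|\le3\eta$.

Start the Ornstein–Uhlenbeck process at a point of $E$, with $u$ as in (a). Then
$$\Gamma_tu=e^{-t}G_2u+\sqrt{1-e^{-2t}}\,\|u\|\,\xi,\qquad\xi\sim N(0,I_k).$$
Since $\|u\|\sqrt{k/n}\ge2$, some rational $t$ makes $\sqrt{(1-e^{-2t})k/n}\,\|u\|$ lie within $\eta$ of $\tau$. For that $t$, condition (b) fails at $\Gamma_t$ unless $\big|\|\xi\|/\sqrt k-1\big|>\eta/2$. Lemma A.3 shows that $G_2\notin E$ is likely.

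Choose a minimizer $u$ of $\|Gu\|$ over $S$ as a function of $G'G$. Then $Gu$ has a rotation-invariant law, so $\|G_2u\|\le(\eta/3)\|Gu\|$ is likely. On that event, $D_S(0)\le r$ implies (a). If also $G_2\notin E$, then (b) fails. Hence $f_G(e)\le r+3\eta$ for some unit vector $e$ supported on the last $k$ coordinates.

Apply (A.3) to $\omega/\sqrt n$ and to an $\eta$-net of these unit vectors with at most $(3/\eta)^k$ elements. It is then likely that $D_T(z)\le f_G(e)+3\eta$ for all such $e$. Thus it is likely that $D_S(0)\le r$ implies $D_T(z)\le r+6\eta$. Letting $r$ run through the multiples of $\eta$ in $(0,3]$ proves (3) on $S$.

*Intermediate norms.* Cover $[\epsilon,L]$ by intervals $[\rho,(1+\eta)\rho]$, whose number depends only on $\epsilon$. For each, rescale the corresponding elements of $T$ to norm $\rho$, and call the resulting set $\tilde T$. By Proposition 2.1 and concentration, it is likely that
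$$D_{\tilde T}(z)\le D_{\tilde T}(0)+\phi_\tau(\rho)+\eta.$$
For $u$ in this shell, $D_{\tilde T}(0)\le\|Gu\|/\sqrt n$ and $\phi_\tau(\rho)\le(1+\eta)\phi_\tau(\|u\|)$. The triangle inequality gives $D_T(z)\le(1+\eta)D_{\tilde T}(z)+\eta$. When $\|Gu\|<2\sqrt n$, these bounds combine to (3). ∎

## Appendix B. Proof of Theorem 3.2

Fix one of the $2n+1$ values of $s$ and rescale it to 1. Then $1/2<R_0\le1$ and $\tau=\delta$. Write $\epsilon=\delta^3$ and $z=\tau\omega$.

Two facts are used throughout. First, by the triangle inequality, every $\beta\in K$ that comes close enough to attaining $R_\tau$ has $R(\beta)\le(1+4\delta)R_0$, and hence $\rho(\beta)\le\rho^*$. Second, evaluating $R$ at a fixed near-minimizer of $\rho$ shows that $R_0\le2\inf_K\rho$, except with probability $e^{-n/8}$. Consequently
$$
\frac{2R_0\,\phi_\tau(\rho^*)}{\tau^2}\ge\frac{R_0}{\rho^*+\tau}\ge\frac{R_0}{\rho^*}-8\delta. \tag{B.1}
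$$

**Part (i).** Let $T$ be the closure of the image under $u(\cdot)$ of one of the convex sets. Put $\eta=\epsilon/5$ and
$$T_\rho=\{u\in T:\|u\|\le\rho\},\qquad w(\rho)=W(T_\rho)/\sqrt n.$$
Let $\rho$ run through the multiples of $\eta$ up to $1+1/\epsilon$ for which $T_\rho$ is nonempty. By (A.1), (A.2) and concentration, the following hold for all these $\rho$, except with probability $C_1e^{-C_2n}$:
$$
\frac{\|Gu+t\omega\|}{\sqrt n}\ge\sqrt{\rho^2+t^2}-w(\rho)-3\eta\qquad\big(u\in T_\rho,\ \|u\|\ge\rho-\eta,\ t\in\{0,\tau\}\big), \tag{B.2}
$$
$$
D_T(0)\le(\rho-w(\rho))_++\eta. \tag{B.3}
$$
For $u\in T$ with $\|u\|\le1/\epsilon$, these give
$$
D_T(0)\le\big(\|Gu+z\|/\sqrt n-\phi_\tau(\|u\|)\big)_++\epsilon. \tag{B.4}
$$
For $\|u\|>1/\epsilon$ we have $\phi_\tau(\|u\|)\le\epsilon/2$. Convexity of $D_T$ gives $D_T(0)\le\bar f_G$, so (A.3) extends (B.4) to these $u$ as well.

Take a union bound over the convex sets and apply (B.4) along a sequence approaching $R_\tau$. Since $R_0>\epsilon$, we obtain $R_\tau-R_0\ge\phi_\tau(\rho^*)-\epsilon$. Now (4) and (B.1) prove (i).

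**Part (ii).** Let $u_0$ be the point of smallest norm in the affine space $u(\mathbb R^p)$. On that space, $\|u\|^2=\sigma^2+\|u-u_0\|^2$. Since $T$ is convex, $b\mapsto w(\sqrt{\sigma^2+b^2})$ is concave.

Put $\ell(\rho)=\rho-w(\rho)$. For $\rho\le3A$, this is a strongly convex function of $b=\sqrt{\rho^2-\sigma^2}$, with modulus $\sigma^2/(3A)^3$. The hypothesis gives $\rho(\hat\beta)\le A$ and $\sigma\ge1/(4A)$.

Take two vectors in $K$ with $R(\beta)\le(1+4\delta)R_0$ and $\rho(\beta)\le2A$. Round their $\rho$-values up to grid points $\rho_1,\rho_2$. By (B.2), $\ell(\rho_i)\le R_0+4\delta+3\eta$. By (B.3) and the monotonicity of $w$, we have $\ell\ge R_0-2\eta$ between $\rho_1$ and $\rho_2$. Strong convexity at the midpoint in $b$ yields
$$|\rho_1-\rho_2|\le|b_1-b_2|\le C_A\sqrt\delta.$$
The set of near-minimizers is convex and contains $\hat\beta$. For small $\delta$ it therefore cannot reach the level $\rho=2A$. Hence $\rho^*\le\rho(\hat\beta)+C_A\sqrt\delta$, after enlarging $C_A$. Since $\rho(\hat\beta)>1/4$, part (i) completes the proof.

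**Part (iii).** We use Talagrand's positivity principle in the form proved by Panchenko (2007).

On a unit sphere, let $\mathfrak g=v\sum_{k\ge1}2^{-k}\xi_k\mathfrak g_k$. Here the $\xi_k$ are uniform on $[0,1]$, the $\mathfrak g_k$ are centered Gaussian fields with covariance $(e'\tilde e)^k$, and all are independent. For every $\varepsilon>0$ there is $v=v(\varepsilon)$ such that the following holds in every dimension and for every probability measure $\nu$ on the sphere. Two conditionally independent draws $e,\tilde e$ from the measure proportional to $\exp(\mathfrak g)\,d\nu$ satisfy $P(e'\tilde e\le-\varepsilon)\le\varepsilon$.

**Lemma B.1.** *Fix $A$. Uniformly over $\tau\ge0$ and sets $T$ of at most $e^{An}$ unit vectors,*
$$m_T(0)\le m_T(\tau)/\sqrt{1+\tau^2}+o(1).$$

*Proof.* Let $r_u(t)=\sqrt{1-t}\,Gu+\sqrt t\,h$. Let $(\iota_u)$ be the standard basis of $\mathbb R^T$, and define the unit vectors
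$$e_u=(r_u,\sqrt n\,\iota_u)\big/\sqrt{\|r_u\|^2+n}.$$
Fix $\lambda>0$ and $\varepsilon\in(0,1)$, take $\mathfrak g$ independent of $(G,h)$, and set
$$H_u=-\lambda\|r_u\|^2+\mathfrak g(e_u),\qquad F(t)=E\log\sum_u\exp H_u.$$
Let $p_u$ be the probability weights proportional to $\exp H_u$. Below, the $O$-terms may depend on $A,\lambda,\varepsilon$.

The map $r_u\mapsto e_u$ is $n^{-1/2}$-Lipschitz. Given the $r_u$, the gradient of $\mathfrak g(e_u)$ in $r_u$ is conditionally Gaussian with covariance at most $v^2I_n/n$. A union bound shows that the largest norm of these gradients is $O(1)$ in every $L^q$. Similarly, $\max_u\|r_u\|\le C_A\sqrt n$ in $L^4$, and $E\max_u|\mathfrak g(e_u)|=O(\sqrt n)$.

The variances of the $r_u(t)$ do not depend on $t$, so Gaussian interpolation gives
$$
\begin{aligned}
F'(t)&=-\tfrac12E\sum_{u\ne\tilde u}(1-u'\tilde u)\,p_up_{\tilde u}\,(\nabla H_u)'\nabla H_{\tilde u}\\
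&\le4\lambda^2E\sum_{u\ne\tilde u}p_up_{\tilde u}(r_u'r_{\tilde u})_-+O(\sqrt n).
\end{aligned}
$$
For $u\ne\tilde u$,
$$(r_u'r_{\tilde u})_-\le\big(n+\max_T\|r_u\|^2\big)\big(\varepsilon+1\{e_u'e_{\tilde u}\le-\varepsilon\}\big).$$
Apply the positivity principle conditionally on the $r_u$, and then Cauchy–Schwarz. This gives $F'(t)\le C_A\lambda^2\sqrt\varepsilon\,n+O(\sqrt n)$.

Also $\big|F(t)+\lambda E\min_u\|r_u(t)\|^2\big|\le An+O(\sqrt n)$. Therefore
$$
\frac1nE\min_u\|r_u(t)\|^2\ge\frac1nE\min_u\|r_u(0)\|^2-\frac{2A}\lambda-C_A\lambda\sqrt\varepsilon-o(1).
$$
Choose $\lambda$ large and then $\varepsilon$ small, and put $t=\tau^2/(1+\tau^2)$. The minimal norms have variance at most 1, and $E\big|\|h\|-\sqrt n\big|=O(1)$. The lemma follows by rotation invariance. ∎

Let $V_m$ be the span of the image under $u(\cdot)$ of the $m$th subspace. For an $n\times k$ standard Gaussian matrix with $n-k\ge4$ and for $t\ge1$, the smallest singular value is below $(n-k+1)/(et\sqrt n)$ with probability at most $t^{-(n-k+1)}$ (Halko, Martinsson and Tropp, 2011, Proposition 10.4). Combine this with concentration of the largest singular value and a union bound. Except with probability $2e^{-n}$,
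$$2c_A\|u\|\le\|Gu\|/\sqrt n\le C_A\|u\|\qquad\text{for all }u\in\textstyle\bigcup_mV_m.$$
In particular, $R_0/\rho^*\ge c_A$.

Divide the part of $u(K)$ with norms in $[1/4,1/c_A]$ into shells of width $\eta$. In each shell, take an $\eta$-net within every $V_m$ and rescale its points to the outer radius. The resulting set has at most $e^{A'n}$ points, with $A'=A'(A,\eta)$. By the last display, passing between a shell and its net changes $D(0)$ and $D(z)$ by at most $2C_A\eta$.

Choose $\eta$ small, and apply Lemma B.1 and concentration to each net. Along a sequence approaching $R_\tau$, this gives
$$R_0\le R_\tau\,\rho^*\big/\sqrt{\rho^{*2}+\tau^2}+\epsilon,$$
except with probability $C_1e^{-C_2n}$. Since $\tau\le\rho^*$, it follows that $R_\tau-R_0\ge R_0\phi_\tau(\rho^*)/\rho^*-2\epsilon$. By (4) and (B.1),
$$
\frac{R_0}{\bar\rho}\ge\frac{R_0}{\rho^*}\Big(\frac{R_0}{\rho^*}-8\delta\Big)-6\delta\ge\Big(\frac{R_0}{\rho^*}\Big)^2-22\delta.\qquad∎
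$$

## Appendix C. Proof of Theorem 4.2

Let $d=n-1$ and fix $0<r<a<1$. For $t\in\{a,1\}$, let $f_t$ be the density of $t^2\chi^2_d$, and put $p_t=P(t^2\chi_d^2\le dr^2)$. Take $r$ so close to 1 that $p_1\ge e^{-An}$ for large $n$. Set $M=\lfloor1/p_1\rfloor$ and $\pi=p_1/p_a$. Then $M\to\infty$ and $\pi\to0$.

The derivative of $\log f_t$ is decreasing, and at $dr^2+O(1)$ it tends to $(r^{-2}-t^{-2})/2>0$. Hence
$$
f_t\asymp p_t\quad\text{on }[dr^2-1,\ dr^2+1]. \tag{C.1}
$$

Place a prior on $\Sigma$ as follows. Draw $t_1,\dots,t_M$ independently, each equal to $a$ with probability $\pi$ and to 1 otherwise. Let $y\sim N(0,1)$ and $x_j=y+\theta v_j$, where $\theta=n^{-3}$ and the $v_j\sim N(0,t_j^2)$ are independent of each other and of $y$. Model $j$ contains only $x_j$.

The sample vector of $v_j$ is observable. Let $N_j$ be its coordinate along $Y$, and $S_j$ the squared norm of its component orthogonal to $Y$. Given $t_j$, these are independent with laws $N(0,t_j^2)$ and $t_j^2\chi_d^2$.

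Let $E$ be the event that some index $J$ has $S_J\in[dr^2-1,dr^2]$ and $|N_J|\le1$, while every other $S_j$ exceeds $dr^2+1$. By (C.1), there are constants $c,C>0$ such that, under the prior,
$$P(E)\ge cMp_1(1-Cp_1)^{M-1}.$$
This is bounded away from zero.

On $E$, the posterior odds of $t_J=a$ against $t_J=1$ are of the order of $\pi f_a(S_J)/f_1(S_J)\asymp1$. So both values have posterior probability bounded away from zero.

With probability tending to one, $\|Y\|\asymp\sqrt n$ and $\max_j(N_j^2+S_j)=O(n)$. Then, uniformly in $j$,
$$
\mathrm{RSS}(j)=\frac{\theta^2S_j\|Y\|^2}{(\|Y\|+\theta N_j)^2+\theta^2S_j}=\theta^2S_j\,(1+O(\theta)).
$$
On $E$, model $J$ is therefore selected. Its fitted coefficient is $1+O(\theta/\sqrt n)$, so $\rho(\hat\beta)=\theta(t_J+o(1))$.

Take $1<b<a^{-1/2}$. For large $n$, no number lies within a factor $b$ of both possible values of $\rho(\hat\beta)$. Every statistic thus fails with probability bounded away from zero under the prior, and hence under some $\Sigma$. ∎

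## References

- Amann, N., Leeb, H. and Steinberger, L. (2025). Uncertainty quantification via cross-validation and its variants under algorithmic stability. arXiv:2312.14596.
- Bartlett, P. L., Bousquet, O. and Mendelson, S. (2005). Local Rademacher complexities. *Ann. Statist.* 33.
- Bayati, M., Erdogdu, M. A. and Montanari, A. (2013). Estimating LASSO risk and noise level. *Adv. Neural Inf. Process. Syst.* 26.
- Bellec, P. C. (2023). Out-of-sample error estimation for M-estimators with convex penalty. *Inf. Inference* 12.
- Breiman, L. (1992). The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *J. Amer. Statist. Assoc.* 87.
- Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.* 51.
- Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317.
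- Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.* 53.
- Leeb, H. (2008a). Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. *Bernoulli* 14.
- Leeb, H. (2008b). Conditional predictive inference post model selection. Slides, Model Selection Workshop, Vienna.
- Leeb, H. (2009). Conditional predictive inference post model selection. *Ann. Statist.* 37, 2838–2876.
- Liang, R., Zhu, W. and Barber, R. F. (2024). Conformal prediction after data-dependent model selection. arXiv:2408.07066.
- Mourrat, J.-C. (2021). Nonconvex interactions in mean-field spin glass models. *Probab. Math. Phys.* 2.
- Panchenko, D. (2007). A note on Talagrand's positivity principle. *Electron. Commun. Probab.* 12.
- Rota, G.-C. (1962). An "Alternierende Verfahren" for general positive operators. *Bull. Amer. Math. Soc.* 68.
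- Steinberger, L. and Leeb, H. (2023). Conditional predictive inference for stable algorithms. *Ann. Statist.* 51.
- Stenbakken, G. N. and Souders, T. M. (1987). Test-point selection and testability measures via QR factorization of linear models. *IEEE Trans. Instrum. Meas.* 36.
- Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: A precise analysis of the estimation error. *Proc. COLT*.
- Tian Harris, X. (2016). Prediction error after model search. arXiv:1610.06107.
- Tibshirani, R. J. (2015). Degrees of freedom and model search. *Statist. Sinica* 25.
- Wainwright, M. J. (2025). Wild refitting for black box prediction. arXiv preprint.
- Ye, J. (1998). On measuring and correcting the effects of data mining and model selection. *J. Amer. Statist. Assoc.* 93.
- Zhou, L., Koehler, F., Sutherland, D. J. and Srebro, N. (2021). Optimistic rates: A unifying theory for interpolation learning and regularization in linear regression. arXiv:2112.04470.
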